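# FOLDS IN TIME: THE EQUIVALENCE CLASSES OF RECURRENT ReLU NETWORKS

Claude

*Autonomous unpublished manuscript*

How much does the output of a recurrent ReLU network reveal about the units that produce it? We study this question for almost every continuous-time network, given a single output trajectory of finite length. The size, weights and initial state are unknown, and no input is applied. We show that two output channels determine the activity of every hidden unit that crosses its threshold, up to permutation and scaling. With one channel there is a further function-preserving transformation. It exchanges roots between two polynomials, which describe what a unit receives and what it sends. Provided some unit is active at each time, we prove that this is the *only* further ambiguity, and that it can occur only at units that cross their threshold exactly once. On an open set of $n$-unit networks it produces $2^{n^2-O(n\log n)}$ inequivalent networks with the same output. Where it is absent, we give a necessary and sufficient condition for the weights to be identifiable among all networks of no greater size. The proofs combine a factorisation of the output at its non-differentiable points with Ax's theorem on exponential functions.

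## 1 INTRODUCTION

A trained network is usually interpreted through its hidden units, although training constrains only its output. The same holds for a circuit model fitted to neural recordings. Such interpretations presuppose that networks with the same output have the same hidden units.

For feed-forward ReLU networks, Phuong & Lampert (2020) showed that this can be true. In architectures of non-increasing widths, they constructed networks that are determined by their function, up to permutation and scaling, among non-degenerate networks. Their proof reads the weights off the *folds*, the points where the function is not differentiable. They suggested that the analysis might extend to recurrent networks.

We show that in continuous time one can go well beyond existence: one can describe the equivalence class of almost every network, using one trajectory in place of a whole input-output map. We consider networks with $n$ units and $m$ outputs,
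$$\dot x=-x+W\sigma(x)+b,\qquad x(0)=x_0,\qquad h_\theta(t)=C\sigma(x(t))+d,\qquad t\in[0,T],\tag{1}$$
where $\sigma$ is the ReLU and $\theta=(W,b,C,d,x_0)$. The entries of $r=\sigma(x)$ are the *rates*, and unit $i$ is *active* when $x_i>0$. The output is preserved by
$$(W,b,C,x_0)\leftarrow(MWM^{-1},Mb,CM^{-1},Mx_0)$$
in two familiar cases:

1. *Permutation*, where $M$ is a permutation matrix.
2. *Scaling*, where $M$ is a positive diagonal matrix.

Units that do not use their nonlinearity have more freedom. *Silent* units, which are never active, are invisible. *Linear* units, which are always active, can be mixed by any affine map close to the identity. All other units are called *switching*. We therefore say that two networks have the **same hidden activity** if, after deleting silent units and relabelling, the rates of each switching unit agree up to a positive constant, and the rates of the linear units agree up to one invertible affine map.

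The output does not always determine the hidden activity. Take
$$W=\begin{pmatrix}1&\alpha\\ \beta&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1-\beta\end{pmatrix},\qquad h=r_1+r_2,$$
and let the state pass through $(1,0)$ at time $t_1$. Shortly before $t_1$ we have $h=1+t-t_1$. Shortly after, $Y=h-1$ solves $\ddot Y=\alpha+\beta+\alpha\beta Y$ with $Y(t_1)=0$ and $\dot Y(t_1)=2$. Swapping $\alpha$ and $\beta$ thus preserves the output near $t_1$. It changes the hidden activity, because $\ddot r_2/\dot r_2\to\beta$ as $t\downarrow t_1$. This is the smallest instance of a transformation that we call *root exchange*.

Our main theorem says where such ambiguity can occur. In it, 'general' refers to explicit conditions that almost all networks satisfy (Section 3). A network is *transparent* if at every time some unit is active.

**Theorem 1.** *Fix $n,m\ge1$ and $T>0$. For almost every $\theta$, the general networks $\eta$, of all sizes, with $h_\eta=h_\theta$ satisfy the following.*

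*(a) If $m\ge2$, they all have the same hidden activity as $\theta$.*

*(b) If $m=1$ and $\theta$ is transparent, they have at most*
$$\prod_i\binom{2k_i}{k_i}\tag{2}$$
*different hidden activities. The product runs over the units of $\theta$ that switch exactly once, and $k_i$ is the number of other units active when $i$ switches. In particular, the hidden activity is unique if no unit switches exactly once.*

*Moreover, for every $n\ge2$ the bound (2) is attained on a nonempty open set of parameters, by networks with $n$ units, with the value $\prod_{k=1}^{n-1}\binom{2k}{k}=2^{n^2-O(n\log n)}$.*

The second theorem concerns the weights, and does not require the competing network to be general.

**Theorem 2.** *Consider networks that have $m\ge2$, or that are transparent and have no unit switching exactly once. For almost every such $\theta$ the following are equivalent.*

*(i) Every network with at most $n$ units and output $h_\theta$ is obtained from $\theta$ by permutation and scaling.*

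*(ii) Every unit switches, and for every unit $i$ the $n+2$ functions*
$$e^{-t},\qquad 1-e^{-t},\qquad \int_0^te^{s-t}r_j(s)\,ds\quad(j\in[n])\tag{3}$$
*are linearly independent on the set of times at which $i$ is active.*

*Condition (ii) holds whenever every unit switches and every two units are simultaneously active at some time.*

Between two folds the network is a linear system, whose state the output determines up to a change of basis. The difficulty is to find the basis given by the actual units. We show that each fold reveals a product of two polynomials, and that locating the switching unit amounts to splitting this product correctly.

Sections 3–5 develop these ideas and Section 6 combines them. Complete proofs are in the Appendix.

## 2 RELATED WORK

For smooth activations, the function determines the weights of non-degenerate networks, both feed-forward (Fefferman, 1994) and recurrent (Albertini & Sontag, 1993). The latter result uses the full input-output map and does not cover the ReLU.

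For feed-forward ReLU networks, the use of folds goes back to Phuong & Lampert (2020) and Rolnick & Kording (2020). We borrow the terms 'fold', 'general' and 'transparent' from the former. Grigsby et al. (2023) studied further symmetries. Grillo & Montúfar (2026) found open sets of identifiable parameters whenever the input and hidden widths are at least two, and also passed from generic to arbitrary competitors. Gegenfurtner et al. (2026) described the generic equivalence classes of three-layer bottleneck networks. These arguments use the geometry of folds in input space. In our setting the folds are isolated points on a line.

Equation (1) is the threshold-linear model of neuroscience (Hahnloser et al., 2003). Biswas & Fitzgerald (2022) describe the weights compatible with given steady-state rates of all units. Stanhope et al. (2014) identify linear-in-parameter systems from one fully observed trajectory. Qian et al. (2024) show that partial observation can lead to wrong mechanisms. For discrete-time ReLU networks with known weights, Sun et al. (2026) show that distinguishing all initial states requires observing at least half of the units. We know of no published result that recovers the unobserved units of an unknown recurrent ReLU network from one output trajectory.

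Several of our tools are classical. The uniqueness of minimal linear systems is due to Kalman (1963). Aligning state bases across switches is a known problem in the identification of piecewise linear systems (Verdult & Verhaegen, 2004). Recovering a common factor from two coprime channels is the principle of blind channel identification (Xu et al., 1995). Root exchange resembles the zero-flipping ambiguity of phase retrieval (Beinert & Plonka, 2015). The one deep result we use is that of Ax (1971), stated in Section A.3.

## 3 RECURRENT ReLU NETWORKS

Put $A=W-I$. For $S\subseteq[n]$ and $i\notin S$, we write $A_S$ for the principal submatrix, $A_{iS}$ and $A_{Si}$ for the bordering row and column, and $C_S,C_i$ for the corresponding columns of $C$. Primes mark the quantities of a second network $\eta$.

**Subsystem.** While the set of active units is $S$, their rates follow the linear system
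$$\Sigma_S:\qquad \dot z=A_Sz+b_S,\qquad y=C_Sz+d.$$
Let $\chi_S(s)=\det(s-A_S)$, with $\chi_\emptyset=1$. If $A_S$ is invertible, $z^S$ denotes the equilibrium and $y^S$ its output.

**Fold polynomials.** Suppose unit $i$ switches on or off while the set of other active units is $S$. Write $k=|S|$ and $S^+=S\cup\{i\}$. The vector $u\in\mathbb R^S$ of rates at that moment is the *fold state*. The *outgoing* and *incoming* polynomials are
$$\begin{aligned}p(s)&=\chi_S(s)\big(C_i+C_S(s-A_S)^{-1}A_{Si}\big),\\ q(s)&=\chi_S(s)\big(b_i+A_{iS}(s-A_S)^{-1}(su+b_S)\big).\end{aligned}\tag{4}$$
Here $p$ has $m$ entries and $q$ is scalar. Both have degree at most $k$. Their coefficients of $s^k$ are $C_i$ and $b_i+A_{iS}u$, and the latter equals $\dot x_i$ at the switch.

**General network.** A network is *general* if it satisfies four conditions.

1. The functions $x_i$ have only simple zeros in $[0,T]$, none at $0$ or $T$, and no two vanish together. We call these times $t_1<\dots<t_N$ the *folds*, and set $t_0=0$, $t_{N+1}=T$. The interval $(t_a,t_{a+1})$ is a *piece*, with active set $S_a$.
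2. The diagonal entries of $W$ are distinct, and $b$ and $C$ have no zero entries.
3. On each piece, with active set $S$, the polynomial $s\chi_S(s)$ has simple roots. In the resulting expansion $h_\theta(t)=y^S+\sum_\lambda c_\lambda e^{\lambda t}$ over the eigenvalues of $A_S$, no $c_\lambda$ is zero.
4. At each fold, $\chi_S$ and $\chi_{S^+}$ are coprime and $p(0)q(0)\ne0$. If $m\ge2$, the entries of $p$ have no common root.

**Lemma 1.** *General networks form an open set of full measure. Locally on this set the sequence of active sets is constant, and the folds and fold states are analytic in $\theta$.*

## 4 FOLDS

At a fold of a general network, $\dot h_\theta$ jumps by $\pm C_i\dot x_i\neq0$. The folds are therefore exactly the points where the output is not differentiable.

The output on each side of a fold is a sum of exponentials, and extends to all times. Move the origin of time to the fold. The two extensions are then the output $y$ of $\Sigma_S$ started at $u$, and the output $y^+$ of $\Sigma_{S^+}$ started at $(u,0)$. The difference of their Laplace transforms factorises.

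**Lemma 2.** *At every fold,*
$$\widehat{y^+}(s)-\widehat y(s)=\frac{p(s)\,q(s)}{s\,\chi_S(s)\,\chi_{S^+}(s)}.\tag{5}$$

The exponents of the pieces give the denominator, so the output determines the product $pq$. It also tells us which folds belong to the same unit, since the traces of $A_{S^+}$ and $A_S$ differ by $A_{ii}$.

**Lemma 3.** *Let $\theta,\eta$ be general networks, of any sizes, with the same output. They have the same folds, and their units can be labelled so that their active sets agree on every piece. On every piece $\chi_S=\chi'_S$ and $y^S=y'^S$, and at every fold $pq=p'q'$.*

**Matched fold.** A fold of two such networks is *matched* if $p$ and $p'$ are proportional.

**Lemma 4.** *Two general networks with the same output have the same hidden activity if and only if all their folds are matched.*

## 5 ROOT EXCHANGE

With one output, $pq$ is a scalar polynomial of degree $2k$. A single fold does not show which $k$ of its roots belong to $p$. A *root exchange* assigns them differently. In the example of the introduction, $p=s+\alpha$ and $q=s+\beta$.

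When units switch on one after another, all assignments can occur.

**Lemma 5.** *Let $m=1$ and $n\ge2$. There is a nonempty open set of general networks with the following properties. Unit $1$ is linear, and units $2,\dots,n$ switch on once, in this order. At the $k$-th fold, $pq$ has $2k$ distinct real roots. For every choice of $k$ of these roots at the $k$-th fold, $k\in[n-1]$, there is a general $n$-unit network with the same output whose outgoing polynomials have the chosen roots.*

A unit that switches twice has to use the same weights on both occasions. An exchange would make these weights depend on the fold states, through $q$, and so impose a relation between the states at different folds. It is not obvious that no such relation holds. All fold states are functions of $\theta$, and they may have many more entries than $\theta$ does. However, the required relation is algebraic, and the next lemma rules out all algebraic relations.

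**Lemma 6.** *For almost every transparent $\theta$, the entries of the fold states $u_1,\dots,u_N$ are algebraically independent over the field $\mathbb Q(\theta)$.*

**Lemma 7.** *Let $m=1$, and let $\theta,\eta$ be general networks with the same output. If $\theta$ satisfies the conclusion of Lemma 6, then every fold of a unit that switches at least twice is matched.*

## 6 MAIN RESULTS

**Proof of Theorem 1.** By Lemma 1 we may assume that $\theta$ is general. Let $\eta$ be general with the same output. Lemma 3 gives $pq=p'q'$ at each fold.

If $m\ge2$, condition 4 shows that both $q$ and $q'$ are greatest common divisors of the entries of this product. They are therefore proportional, and so are $p$ and $p'$. Lemma 4 gives (a), in fact for every general $\theta$.

If $m=1$, then $p'$ is a divisor of $pq$ of degree $k$. Up to a scalar there are at most $\binom{2k}{k}$ such divisors. By Lemmas 6 and 7, for almost every transparent $\theta$ the only possible divisor at a fold of a unit that switches at least twice is $p$. Two networks with the same divisors at all folds have the same hidden activity, by Lemma 4. This proves (b).

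Lemma 5 realises every choice of divisors on an open set of transparent networks. By Lemma 4, different choices give different hidden activities. ∎

**Proof sketch of Theorem 2.** The state $x_i$ is the linear combination of the functions (3) with coefficients $x_{0,i}$, $b_i$ and $W_{ij}$. It equals $r_i$ while $i$ is active. Theorem 1 supplies the rates, and (ii) says that they determine these coefficients. This handles general competitors. The outputs of all other competitors form a negligible set, because the output is locally Lipschitz in the parameters. Section A.5 gives the full argument.

**Networks with inputs.** Add a term $Bw(t)$ to the right-hand side of the differential equation (1). Suppose that (i) holds for $w=0$, and that a network with at most $n$ units has the same response to all sufficiently small step inputs. After permutation and scaling, the two networks can differ only in $B$. A small step of height $w$, starting inside a piece with active set $S$, makes their outputs differ by $C_S\int_0^te^{sA_S}ds\,(B_S-B'_S)w$ for small $t$. Observability (fact F1 below) gives $B_S=B_S'$. Every unit is active on some piece, so $B=B'$. This is a ReLU counterpart of the theorem of Albertini & Sontag (1993).

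**Discussion of assumptions.** For all $n\ge2$, $m\ge1$ and $T>0$, the hypothesis of Theorem 2 and condition (ii) hold together on a nonempty open set (Lemma A.2). Theorem 1 needs some restriction on $\eta$, since a unit can always be split into two copies. The distinction between switching once and switching twice is necessary by Lemma 5. Transparency is used only in Lemma 6, and we do not know whether it can be dropped.

## 7 DISCUSSION & FUTURE WORK

For almost every recurrent ReLU network, two output channels carry as much information about the switching units as a recording of all their rates, up to labels and scales. This holds however large the network is. One channel does the same for transparent networks, except for a finite ambiguity attached to units that switch once.

Three limitations suggest further work.

- The output is assumed to be known exactly. Separating exponentials is ill-conditioned, and we give no bound on the precision needed.
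- 'Almost every' refers to dense weights and read-outs. Prescribed sparsity patterns, zero self-weights and read-outs of single units need separate treatment.
- In discrete time the active set may change at every step, so the pieces need not reveal their exponents.

# A APPENDIX

The proofs are arranged as follows.

| Statement | Proof |
|---|---|
| Lemmas 1–3 | Section A.1 |
| Lemmas 4 and 5 | Section A.2 |
| Lemma 6 | Section A.3 |
| Lemma 7 | Section A.4 |
| Theorem 2 | Section A.5 |

## A.1 GENERAL NETWORKS AND FOLDS

Block elimination gives
$$\chi_{S^+}=\chi_S\cdot\big(s-A_{ii}-A_{iS}(s-A_S)^{-1}A_{Si}\big),\tag{6}$$
$$C_{S^+}(s-A_{S^+})^{-1}e_i=\frac{p}{\chi_{S^+}},\qquad e_i^\top(s-A_{S^+})^{-1}e_i=\frac{\chi_S}{\chi_{S^+}}.\tag{7}$$
We record two consequences of generality.

**(F1)** On a piece, $r_S(t)=z^S+\sum_\lambda v_\lambda e^{\lambda t}$ with $C_Sv_\lambda=c_\lambda\ne0$. The $v_\lambda$ thus form an eigenbasis of $A_S$. Hence the trajectory affinely spans $\mathbb R^S$, and $\Sigma_S$ is *observable*: the map $v\mapsto C_S(s-A_S)^{-1}v$, with values in rational functions, is injective.

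**(F2)** At a fold, $A_{iS}$ annihilates no eigenvector of $A_S$, and no left or right eigenvector of $A_{S^+}$ has $i$-th entry zero. Otherwise the two matrices would share an eigenvalue. Hence the maps $v\mapsto A_{iS}(s-A_S)^{-1}v$ and $w\mapsto w^\top(s-A_{S^+})^{-1}e_i$ are injective.

**Proof of Lemma 1.** Both $x$ and $\dot x$ depend continuously on $\theta$, uniformly on $[0,T]$. So condition 1 is open and the active sets are locally constant. The implicit function theorem, applied to one piece after another, gives analyticity. The other conditions are then open too.

Taking $A_S$ diagonal in (6) shows that $(\chi_S,\chi_{S^+})$ can be any pair of real monic polynomials of degrees $k,k+1$ in which the first has distinct real roots. Consequently:

**(F3)** The $2k+1$ eigenvalues of $A_S$ and $A_{S^+}$ are algebraically independent functions of $W$.

For almost every $W$ they are therefore distinct and nonzero, for all $S$ and $i$. Fix such a $W$. By (7) and F2, each entry of $p$ is the image of a row of $C_{S^+}$ under a linear bijection onto the polynomials of degree at most $k$. So for almost every $C$ the conditions on $p$ hold, and $C_S$ annihilates no eigenvector of $A_S$. Also $q(0)=\chi_S(0)(b_i+A_{iS}z^S)$ is nonzero for almost every $b$. Condition 2 clearly holds almost everywhere.

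Fix such weights and vary $x_0$. The flow $\phi_t(x)$ of (1) exists for all real $t$ and is locally Lipschitz in $(t,x)$. Consider the states with two zero coordinates, or with $x_i=\dot x_i=0$ for some $i$. Since $b_i\neq0$, they lie in finitely many affine subspaces of dimension $n-2$. The initial states that reach them form a locally Lipschitz image of an $(n-1)$-dimensional set, which is null.

Any other failure of condition 1 or 3 puts $x(t)$ in one of finitely many proper affine subspaces, at $t=T$ or at a rational time. This also defines a null set of initial states. Fubini's theorem completes the proof. ∎

**Proof of Lemma 2.** Let $z,z^+$ be the two trajectories, and put $g=b_i+A_{iS}z$. By (4), $\widehat g=q/(s\chi_S)$. The difference $\Delta=z^+-(z,0)$ satisfies $\dot\Delta=A_{S^+}\Delta+e_ig$ and $\Delta(0)=0$. Hence
$$\widehat{y^+}-\widehat y=C_{S^+}(s-A_{S^+})^{-1}e_i\,\widehat g,$$
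and (7) gives (5). ∎

This computation is valid for any complex weights and any $u\in\mathbb C^S$. Suppose that $s\chi_S\chi_{S^+}$ has simple roots, and write $y=y^S+\sum c_\lambda e^{\lambda t}$. Let $\omega_\lambda\neq0$ be the derivative of $s\chi_S$ at its root $\lambda$. Taking residues in (5) gives
$$\begin{aligned}p(\lambda)q(\lambda)&=-\omega_\lambda\,\chi_{S^+}(\lambda)\,c_\lambda\qquad\text{if }\chi_S(\lambda)=0,\\ p(0)q(0)&=\omega_0\,\chi_{S^+}(0)\,(y^{S^+}-y^S).\end{aligned}\tag{8}$$

**Proof of Lemma 3.** The folds are the points of non-differentiability, so they agree. By condition 3 and the linear independence of exponentials, $\chi_S$ and $y^S$ agree on each piece. Then (5) gives $pq=p'q'$.

At a fold, the change in $\deg\chi$ shows whether a unit switches on or off, and the change in trace gives its entry $A_{ii}$. The diagonal entries within each network are distinct. Pairing equal entries thus gives a bijection of switching units under which they are active at the same times. The active sets have equal sizes, so the numbers of linear units agree as well. ∎

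## A.2 GLUING AND EXCHANGING

An *isomorphism* $\Sigma_S\to\Sigma_S'$ is an invertible affine map $\Phi$, with linear part $L$, such that
$$A'_S\Phi(z)+b'_S=L(A_Sz+b_S),\qquad C'_S\Phi(z)+d'=C_Sz+d.\tag{9}$$
It maps equilibrium to equilibrium, and $C'_S(s-A_S')^{-1}L=C_S(s-A_S)^{-1}$. Between observable systems with invertible matrices it is therefore unique.

We say that $\Phi$ *splits at $j$ with factor $\mu$* if $\Phi(z)_j=\mu z_j$ and no other coordinate of $\Phi(z)$ depends on $z_j$. By (9), the factor satisfies $C_j=\mu C'_j$.

**Lemma A.1.** *Consider two sets of complex weights. For both, assume that $\Sigma_S$ and $\Sigma_{S^+}$ are observable, that $s\chi_S\chi_{S^+}$ has simple roots, and that $p(0)\ne0$. Let $\Phi:\Sigma_S\to\Sigma'_S$ and $\Phi^+:\Sigma_{S^+}\to\Sigma'_{S^+}$ be isomorphisms. Then $p=\mu p'$ if and only if $\Phi^+$ splits at $i$ with factor $\mu$. In that case*
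$$\Phi^+(z,z_i)=(\Phi(z),\mu z_i).\tag{10}$$

*Proof.* Let $L$ be the linear part of $\Phi^+$. By (7), the injective map $v\mapsto C'_{S^+}(s-A'_{S^+})^{-1}v$ sends $Le_i$ to $p/\chi_{S^+}$ and $e_i$ to $p'/\chi_{S^+}$. So $p=\mu p'$ is equivalent to $Le_i=\mu e_i$. This proves the 'if' direction.

Assume $Le_i=\mu e_i$. The second identity in (7), used for both sets of weights, gives
$$e_i^\top L(s-A_{S^+})^{-1}e_i=\mu\, e_i^\top(s-A'_{S^+})^{-1}e_i=\mu\, e_i^\top(s-A_{S^+})^{-1}e_i.$$
By F2, $e_i^\top L=\mu e_i^\top$.

It remains to check the constant term. Let $\gamma$ be the $i$-th entry of $z^{S^+}$. The other entries are $z^S-A_S^{-1}A_{Si}\gamma$, so $y^{S^+}-y^S=p(0)\gamma/\chi_S(0)$. Comparing with the primed identity gives $\gamma'=\mu\gamma$. As $\Phi^+$ maps equilibrium to equilibrium, it has the form $(\Psi(z),\mu z_i)$. Setting $z_i=0$ in (9) shows that $\Psi$ is an isomorphism $\Sigma_S\to\Sigma'_S$. By uniqueness, $\Psi=\Phi$. ∎

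By (10), splitting at a unit $j\in S$ passes across a matched fold in both directions.

**Proof of Lemma 4.** Label the units as in Lemma 3. On piece $a$, use F1 to define an affine map $\Phi_a$ that sends $z^S$ to $z'^S$ and whose linear part sends $v_\lambda$ to $v'_\lambda$. It is an isomorphism. It is also the unique affine map taking $r_S(t)$ to $r'_S(t)$ on that piece, so it is real.

If the hidden activities are the same, each $\Phi_a$ therefore splits at every switching unit in $S_a$. By Lemma A.1, all folds are matched.

Conversely, suppose all folds are matched, and let $j\in S_a$ be switching. The maximal interval of activity of $j$ containing piece $a$ begins or ends at a fold of $j$. Next to that fold the isomorphism splits at $j$, and this propagates to $\Phi_a$. The factor $\mu_j$ does not depend on $a$, since $C_j=\mu_jC_j'$. Thus $r'_j=\mu_jr_j$ on $[0,T]$, which forces $\mu_j>0$. The remaining block of $\Phi_a$ is an invertible affine map of the linear units. By (10) it does not depend on $a$ either. ∎

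**Proof of Lemma 5.** *Staircase data* consist of weights, a number $z_0$, and times $0\le t_1\le\dots\le t_{n-1}$. They define a formal trajectory $r(t)$: start $\Sigma_{[1]}$ at $z_0$, and at time $t_k$ append a zero coordinate and continue with $\Sigma_{[k+1]}$. Pad $r$ with zeros to length $n$. We obtain analytic outputs $y_1,\dots,y_n$ and fold polynomials $p_k,q_k$, even if some times coincide.

Call the data *regular* if conditions 2–4 hold and each $p_kq_k$ has $2k$ distinct real roots. Call them *increasing* if $z_0>0$, $0<t_1<\dots<t_{n-1}<T$, and $Ar(t)+b>0$ entrywise on $[0,T]$.

Increasing data come from a network satisfying condition 1. To see this, solve the equation for $x_{k+1}$ backwards from $x_{k+1}(t_k)=0$. On $[0,t_k]$ the derivative of $e^tx_{k+1}$ is $e^t(Ar+b)_{k+1}>0$, so $x_{k+1}$ is negative before $t_k$. The appended coordinates and $r_1$ increase, so they stay positive.

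*Step 1: exchanging roots.* Take regular data and choose $k$ roots of each $p_kq_k$. Let $p_k'$ have these roots and leading coefficient $C_{k+1}$, and let $q'_k=p_kq_k/p'_k$. We build new data, keeping $d$, $z_0$, $b_1$, $C_1$, the times and the diagonal of $A$.

Suppose $\Sigma'_{S}$ has been built for $S=[k]$, with characteristic polynomial $\chi_S$ and output $y_k$. Put $i=k+1$. By F1, the linear maps
$$(C'_i,A'_{Si})\mapsto p',\qquad (b'_i,A'_{iS})\mapsto q'$$
are injective. For the second, recall that $q'/(s\chi_S)$ is the Laplace transform of $b'_i+A'_{iS}z'(t)$. By dimension, both maps are onto the real polynomials of degree at most $k$. There are thus unique weights giving $p'_k$ and $q'_k$.

By (8), $\chi'_{S^+}$ and $\chi_{S^+}$ agree at the $k$ roots of $\chi_S$. Their two leading coefficients agree too, so they are equal. By (5), the new output is $y_{k+1}$, and the induction continues.

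The exchanged data depend continuously on the original data. They satisfy conditions 2–4, except possibly for the requirement $b'_i\ne0$.

*Step 2: a reference point.* We construct regular data with $z_0=0$, all $t_k=0$, and all entries of $b$ and $C$ equal to $1$. All fold states are then zero. Start with $d=0$ and any $A_{11}\ne0$.

Given $\Sigma_{[k]}$, choose monic $p_k,q_k$ of degree $k$ whose product has distinct real roots, none a root of $s\chi_{[k]}$. Realise them as in Step 1. This gives $C_{k+1}=b_{k+1}=1$. At a root of $\chi_{[k]}$, the left side of (5) would have a pole of lower order than the right side if this were also a root of $\chi_{[k+1]}$. So the two polynomials are coprime.

By (6), varying $A_{k+1,k+1}$ adds multiples of $\chi_{[k]}$ to $\chi_{[k+1]}$. For all but finitely many values, this entry differs from the earlier diagonal entries, and $\chi_{[k+1]}$ has simple roots that avoid those of $sp_kq_k$. By (5), all these roots appear as exponents in $y_{k+1}$. This completes the induction.

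Exchanges preserve the leading coefficients of the $q_k$. As the fold states vanish, every exchange of the reference data has $b'=b$.

*Step 3: the inequalities.* Change the reference data to $z_0=\epsilon$ and $t_k=\epsilon kT/n$. For small $\epsilon>0$ they remain regular. By continuity, all of the finitely many exchanges, including the trivial one, satisfy $b'>0$ and $A'r'+b'>0$ on $[0,\epsilon T]$.

Now multiply $A$ and $b$ by $\epsilon$ and divide the times by $\epsilon$. This slows down the formal trajectories, multiplies all roots by $\epsilon$, and commutes with exchanges. The resulting data are regular, and all their exchanges are increasing with $b'>0$. They therefore define general networks. These properties are open, and by Lemma 1 nearby networks have nearby staircase data. ∎

## A.3 INDEPENDENCE OF THE FOLD STATES

We use the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** *Let $f_1,\dots,f_J$ be complex-valued analytic functions on a ball in $\mathbb R^D$, linearly independent over $\mathbb Q$ modulo constants. Then*
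$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_J,e^{f_1},\dots,e^{f_J})\ge J+\operatorname{rank}(\partial f_j/\partial\theta_l),$$
*where the rank is taken over the field of fractions of analytic functions.*

**Proof of Lemma 6.** Up to a null set, the transparent networks are covered by countably many small balls $U$ of general networks with the following properties. The active sets are constant and nonempty, and no $A_{S_a}$ has eigenvalue $-1$. The eigenvalues, the durations $\tau_a=t_{a+1}-t_a$ and the fold states are analytic.

It suffices to prove algebraic independence over $\mathbb C(\theta)$ for the *functions* $u_1,\dots,u_N$ on $U$. Indeed, each of the countably many nonzero rational polynomials in $\theta$ and the fold states then vanishes only on a null set. All fields below lie in an algebraic closure of the field of fractions of analytic functions on $U$.

*Step 1: the equation of a fold.* On piece $a$, with $S=S_a$, the full state is
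$$x(t_a+t)=x^*+\sum_\lambda\xi_\lambda e^{\lambda t}v_\lambda+e^{-t}\zeta.\tag{11}$$
Here $x^*$ is the equilibrium of the linear dynamics on this piece, and $\zeta$ vanishes on $S$. The vector $v_\lambda$ is an eigenvector of $A_S$, chosen algebraic over $\mathbb C(W)$ and extended to inactive units by $v_{\lambda,l}=A_{lS}v_\lambda/(1+\lambda)$. Regarded as functions of $r_S(t_a)$, the constant $1$ and the $\xi_\lambda$ form a basis of the affine functions. For inactive $l$, (11) reads
$$x_l(t_a+t)=\ell_l\big(r_S(t_a+t)\big)+e^{-t}\zeta_l,\tag{12}$$
where the coefficients of the affine function $\ell_l$ are algebraic in the rows of $(W,b)$ indexed by $S\cup\{l\}$.

None of the following is the zero function on $U$:

- $\xi_\lambda$, by F1;
- $x_l^*$, as one sees by varying $b$;
- $v_{\lambda,l}$, if $l$ switches at either end of the piece, by F2;
- $\zeta_l$ for inactive $l$, since the state at a fixed time fills an open set as $x_0$ varies.

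Let $a<N$, let $R_a$ consist of $0$, $-1$ and the eigenvalues of $A_S$, and put $E_\lambda=e^{\lambda\tau_a}$. If unit $l$ switches at $t_{a+1}$, then
$$\sum_{\lambda\in R}\alpha_\lambda E_\lambda=0,\qquad \alpha_0=x_l^*,\quad\alpha_{-1}=\zeta_l,\quad\alpha_\lambda=\xi_\lambda v_{\lambda,l}\ \text{ otherwise}.\tag{13}$$
Here $R=R_a$ if $l$ switches on, and $R=R_a\setminus\{-1\}$ if it switches off. All the $\alpha_\lambda$ with $\lambda\in R$ are nonzero. Transparency gives $|R|\ge3$.

*Step 2: the induction.* Let $\Lambda_a$ be the $\mathbb Q$-span of the constants, the $D$ coordinates of $\theta$, and the functions $\lambda\tau_c$ with $c<a$ and $\lambda\in R_c$. Let $K_a$ be the algebraic closure of the field generated by all $f$ and $e^f$ with $f\in\Lambda_a$. By (11), $K_a$ contains the entries of $x(t_0),\dots,x(t_a)$, and hence the coefficients of (13). We prove by induction that
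$$\operatorname{trdeg}_{\mathbb C}K_a=\dim_{\mathbb Q}(\Lambda_a/\mathbb C)+D.\tag{14}$$
For $a=0$, both sides are $2D$. Given (14), Ax's theorem implies:

$(*)$ If $f_1,\dots,f_J$ are linearly independent over $\mathbb Q$ modulo $\Lambda_a$, then the $f_j$ and $e^{f_j}$ together have transcendence degree at least $J$ over $K_a$.

Steps 3 and 4 will show that $\tau_a\notin K_a$. Assume this for now, and put $k=|S_a|$. By F3, the $k+1$ functions $\lambda\tau_a$, $\lambda\in R_a\setminus\{0\}$, are then linearly independent modulo $\Lambda_a$. By $(*)$, the $k+2$ elements $\tau_a$ and $E_\lambda$, $\lambda\neq0$, have transcendence degree at least $k+1$ over $K_a$. They satisfy (13), so they form a generic point of that hyperplane. This gives (14) for $a+1$.

By (11), $r_{S_a}(t_{a+1})$ is an invertible affine image, over $K_a$, of the $E_\lambda$ indexed by eigenvalues. If $l$ switches on, (13) only determines $E_{-1}$. If it switches off, (13) only says that $r_l=0$. Therefore:

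$(**)$ The entries of $u_{a+1}$ are algebraically independent over $K_a$. If a unit switches off at $t_{a+1}$, then $e^{-\tau_a}$ is transcendental over $K_a(u_{a+1})$.

Statement $(**)$ for all $a<N$ proves the lemma. It remains to prove that $\tau_a\notin K_a$, given (14) and the conclusions for earlier pieces.

*Step 3: reduction to linear relations.* Suppose that $\tau=\tau_a\in K_a$. Call $\lambda,\bar\lambda\in R$ equivalent if $(\lambda-\bar\lambda)\tau\in\Lambda_a$. Modulo $\Lambda_a$, the functions $\lambda\tau$ generate a free abelian group. Choose a basis $f_1,\dots,f_J$ among their integer combinations. The $f_j$ lie in $K_a$, so by $(*)$ the $e^{f_j}$ are algebraically independent over $K_a$.

Each $E_\lambda$ is a nonzero element of $K_a$ times a Laurent monomial in the $e^{f_j}$. Two monomials coincide exactly for equivalent exponents. Hence (13) holds separately on each equivalence class. In particular, every class has at least two elements.

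Since $|R|\ge3$, there are at least two different pairs of equivalent exponents. Take any two, with differences $\delta_1,\delta_2$. By F3, $\delta_1/\delta_2$ is a nonconstant rational function of the eigenvalues of $A_{S_a}$.

If $a=0$, both $\delta_1\tau$ and $\delta_2\tau$ are affine in $\theta$. Moving $x_0$ along its trajectory changes $\tau$, so some partial derivative of $\tau$ in $x_0$ is nonzero. Taking this derivative shows that $\delta_1/\delta_2$ is constant, a contradiction.

If $a\ge1$, put $K=K_{a-1}$. Write $\delta_j\tau\in\mu_j\tau_{a-1}+\Lambda_{a-1}$, with $\mu_j$ in the $\mathbb Q$-span of $R_{a-1}$. Then $(\delta_2\mu_1-\delta_1\mu_2)\tau_{a-1}\in K$. As $\tau_{a-1}\notin K$, we get $\delta_2\mu_1=\delta_1\mu_2$. The eigenvalues on consecutive pieces are jointly algebraically independent by F3, so $\mu_1=\mu_2=0$.

Thus $E_\lambda/E_{\bar\lambda}\in K$ for all equivalent exponents. *Each class therefore gives a $K$-linear relation among its $\alpha_\lambda$, with all coefficients nonzero.*

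*Step 4: excluding the relations.* Let $i$ be the unit that switches at $t_a$, and put $u=u_a$. By $(**)$ for the previous piece, the entries of $u$ are algebraically independent over $K$.

*Case 1: $i$ switches off.* Then $r_{S_a}(t_a)=u$, so the $\alpha_\lambda$ with $\lambda\ne-1$ are linearly independent over $K$. Every class must contain $-1$. Hence there is one class, and $l$ switches on.

If $l\ne i$, apply (12) on both pieces. It shows that $\alpha_{-1}$ is an element of $K(u)$ plus a nonzero $K$-multiple of $e^{-\tau_{a-1}}$. By $(**)$ there is no relation.

If $l=i$, the only relation, up to a factor, is $\sum\alpha_\lambda=x_i(t_a)=0$. Then all $E_\lambda$ are equal, so $e^{-\tau}=1$. This contradicts $\tau>0$.

*Case 2: $i$ switches on.* Then $r_{S_a}(t_a)=(u,0)$. Up to a factor, the only relation among the $\alpha_\lambda$ with $\lambda\ne-1$ is the one expressing
$$x_i^*+\sum_\lambda\xi_\lambda v_{\lambda,i}=0,\tag{15}$$
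and it involves all of them. A class that avoids $-1$ must therefore be all of $R\setminus\{-1\}$. There are no singleton classes, so there is just one class. Since $E_0=1$, we have $E_\lambda\in K$ for all $\lambda\in R$.

Suppose first that $l$ switches off. Then (13) is proportional to (15), so
$$e^{\lambda\tau}\,v_{\lambda,l}/v_{\lambda,i}=x_l^*/x_i^*$$
for every eigenvalue $\lambda$. By transparency there are at least two eigenvalues. If $l=i$, each $\lambda\tau$ is a nonzero constant, so two eigenvalues have constant ratio, contrary to F3. If $l\ne i$, dividing two of these equations shows that $\tau$ does not depend on $b$. Then neither does $x_l^*/x_i^*$. But $x^*_{S_a}=-A_{S_a}^{-1}b_{S_a}$ fills an open set as $b$ varies, a contradiction.

Suppose finally that $l$ switches on. Let $S=S_{a-1}$, and apply (12) on that piece to the inactive units $i$ and $l$. As $x_i(t_a)=0$,
$$x_l(t_a)=\ell_l(u)-\kappa\,\ell_i(u),\qquad\kappa=\zeta_l/\zeta_i\in K.$$
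On piece $a$, variation of constants gives $e^tx_l(t_a+t)=x_l(t_a)+G_t(u)$, where
$$G_t(u)=\int_0^te^s\big(b_l+A_{lS_a}z(s)\big)\,ds$$
and $z$ is the trajectory of $\Sigma_{S_a}$ from $(u,0)$. The affine function $G_\tau$ has coefficients in $K$, because all $E_\lambda$ lie in $K$. The entries of $u$ are independent over $K$, so $x_l(t_a+\tau)=0$ implies the identity of affine functions $\ell_l+G_\tau=\kappa\ell_i$.

Fix the weights and vary $x_0$. Then $\tau$ takes an interval of values, since changing only $x_l$ at a time inside piece $a$ moves $t_{a+1}$ but not $t_a$. By analyticity, $\ell_l+G_t$ is a multiple of $\ell_i$ for all $t$. Differentiating at $t=0$ shows that $u\mapsto b_l+A_{lS}u$ is a multiple of $\ell_i$. This cannot hold on an open set of weights, because $S\neq\emptyset$ and $\ell_i$ does not depend on $b_l$ or $A_{lS}$.

Every case is contradictory, so $\tau_a\notin K_a$. ∎

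## A.4 UNITS THAT SWITCH TWICE

**Proof of Lemma 7.** Suppose that unit $i$ switches at least twice and that its fold $t_a$ is not matched. Let $S,k,u,p,q$ refer to this fold of $\theta$. We move one exchanged root by a field automorphism, and show that another fold of $i$ prevents this.

*Step 1: isolating a root.* Let $F_0=\mathbb Q(\theta)$, and let $F_1$ be generated by $F_0$ and all other fold states. The number $q(0)$ is a nonzero element of $F_0$, so the roots of $q$ determine $q$ over $F_0$. By (4) and F2, $q$ determines $u$ through linear equations over $F_0$. The $k$ entries of $u$ are algebraically independent over $F_1$, and hence so are the $k$ roots of $q$. In particular, these roots are simple and are not roots of $p$.

The polynomial $p'$ divides $pq$, has degree $k$, and is not proportional to $p$. It therefore has a root $\rho$ of $q$. Let $F\subset\mathbb C$ be the algebraic closure of the field generated by $F_1$ and the other roots of $q$. Then $\rho$ is transcendental over $F$, and
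$$p'=C'_i\,(s-\rho)\,p_0(s),\qquad p_0\in F[s].$$

*Step 2: moving the root.* For each integer $\nu\geq1$, choose an automorphism of $\mathbb C$ that fixes $F$ and sends $\rho$ to $\rho+\nu$. Apply it to the weights of $\eta$, and mark the resulting complex weights by double primes. Observability and the other algebraic hypotheses of Lemma A.1 are preserved.

On every piece, the characteristic polynomial and equilibrium output of $\eta$ are those of $\theta$. They are defined over $F_0$, so they do not change. There is consequently an isomorphism $\Phi_c:\Sigma'_{S_c}\to\Sigma''_{S_c}$ for every piece $c$: match the equilibria, and match the eigenvectors normalised by $Cv=1$.

At every fold other than $t_a$, the roots of $p'$ lie in $F$, so $p''$ is proportional to $p'$. Thus (10) holds at all those folds. At $t_a$,
$$p''=C''_i\,(s-\rho-\nu)\,p_0(s).\tag{16}$$

Let $t_{\bar a}$ be another fold of $i$, with no fold of $i$ between it and $t_a$. Suppose $i$ is active between the two. Then splitting at $i$ propagates from $t_{\bar a}$ to the piece next to $t_a$. Lemma A.1 makes $p''$ proportional to $p'$ at $t_a$, contrary to (16).

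*Step 3: the inactive case.* Now suppose that $i$ is inactive between the two folds. Pad all vectors with zeros. By (10), $w=\Phi_c(0)$ is the same vector on all pieces between the folds and on the piece just beyond $t_{\bar a}$. One of these pieces has active set $S$, so $w$ is supported on $S$.

On the piece beyond $t_{\bar a}$, the isomorphism splits at $i$, with factor $\mu=C_i'/C_i''$. The $i$-th coordinate of (9) at $z=0$ gives
$$C''_i\,(b''_i+A''_{iS}w)=C'_ib'_i.\tag{17}$$

Return to the pair $S,S^+$. Let $Q'$ be the incoming polynomial (4) for the primed weights and the state $0$. Let $Q''$ be the one for the double-primed weights and the state $w$. These states give the same output in $\Sigma'_S$ and $\Sigma''_S$. By (8), $p'Q'$ and $p''Q''$ agree at the $k+1$ roots $\lambda$ of $s\chi_S$.

Also $p_0(\lambda)\ne0$ at these roots, because $p_0$ divides $pq$, which is nonzero there by (8) and conditions 3 and 4. Hence
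$$C_i''Q''(\lambda)=C_i'Q'(\lambda)\,\frac{\lambda-\rho}{\lambda-\rho-\nu}.$$
The left side of (17) is the coefficient of $s^k$ in $C_i''Q''$. Lagrange interpolation turns (17) into
$$C'_ib'_i=\sum_\lambda\frac{C'_iQ'(\lambda)}{\omega_\lambda}\cdot\frac{\lambda-\rho}{\lambda-\rho-\nu}.$$
Nothing here depends on $\nu$ except the displayed denominators. Letting $\nu\to\infty$ gives $C'_ib'_i=0$, contrary to condition 2. ∎

## A.5 IDENTIFIABILITY OF THE WEIGHTS

**Proof of Theorem 2.** We may assume that $\theta$ is general. Variation of constants gives
$$x_i(t)=x_{0,i}\,e^{-t}+b_i(1-e^{-t})+\sum_jW_{ij}\int_0^te^{s-t}r_j(s)\,ds.\tag{18}$$

*The sufficient condition for (ii).* Suppose a combination of the functions (3), with coefficients $\gamma,\beta,w_j$, vanishes while $i$ is active. Applying $1+d/dt$ gives $\beta+\sum_jw_jr_j=0$ there. By F1, $\beta=0$ and $w_j=0$ for each $j$ that is ever active together with $i$. If this includes all $j$, then $\gamma=0$ too.

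*(i) implies (ii).* If unit $i$ is silent, we can change $W_{ii}$ without changing the output. This leaves the orbit of $\theta$ under permutation and scaling.

If unit $i$ is linear, we can shift $x_i$ by a small $\epsilon$, replacing $(x_0,b,d)$ by $(x_0+\epsilon e_i,\ b-\epsilon Ae_i,\ d-\epsilon C_i)$.

Suppose instead that a nontrivial combination $\varphi$ of (3) vanishes while $i$ is active. Changing the coefficients in (18) replaces $x_i$ by $x_i+\epsilon\varphi$. The function $\varphi$ is $C^1$ and vanishes at the zeros of $x_i$, which are simple. So for small $\epsilon$ the rates do not change.

In the last two cases we obtain a different parameter, close to $\theta$, with the same $C$ and the same output. By condition 2, it is not a permutation and scaling of $\theta$.

*(ii) implies (i) for general competitors.* Let $\theta$ satisfy the conclusion of Theorem 1, and let $\eta$ be general with at most $n$ units and the same output. Then $\eta$ has $n$ switching units, and $r'=r$ after permutation and scaling. By (18) and (ii), $W$, $b$ and $x_0$ agree. By F1, so do $C$ and $d$.

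*Other competitors.* Let $\Gamma$ be the set of $n$-unit parameters for which the first row of $C$ has entries in $\{0,\pm1\}$. It is a finite union of affine spaces of dimension $D-n$. Let $\Gamma_1$ be the part where these entries are all $\pm1$. By Fubini's theorem, a scaling-invariant set of parameters is null exactly when its intersection with $\Gamma_1$ is null in $\Gamma_1$.

Let $\Gamma_0$ consist of the non-general points of $\Gamma_1$, together with the points of $\Gamma$ that have $C_{1i}=0$ and $b_i\in\{0,\pm1\}$ for some $i$. This set is null in $\Gamma$. After adding zero units and scaling, every non-general $n$-unit network and every smaller network becomes a point of $\Gamma_0$. It suffices to show that almost no $\theta\in\Gamma_1$ satisfying the hypothesis and (ii) shares its output with a point of $\Gamma_0$.

The general such $\theta$ form an open subset of $\Gamma_1$. Take a small ball $U$ around one of them, on which the active sets are constant. By condition 2, we may assume that no two points of $U$ are related by permutation and scaling.

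Inside each piece choose $2n+1$ equally spaced times, and let $\Psi(\theta)$ list the outputs at these times. The map $\Psi$ is locally Lipschitz on $\Gamma$ by Grönwall's inequality, and analytic on $U$ if $U$ is small.

On $U$, the samples determine the output. Indeed, the difference of two outputs near the sample times of a piece is a sum of at most $2n+1$ exponentials. If the spacing is small, a Vandermonde determinant shows that it vanishes identically once it vanishes at the samples. So the analytic expressions of all pieces agree. The folds agree as well, since consecutive expressions have a locally unique crossing.

By the result for general competitors, almost every point of $U$ is therefore alone in its fibre of $\Psi|_U$. By the constant rank theorem, the maximal rank of $\Psi$ on $U$ is $D-n$. Choose $D-n$ coordinates $\Psi_0$ of $\Psi$ whose Jacobian determinant is not identically zero. By analyticity it is nonzero almost everywhere on $U$, so preimages in $U$ of null sets are null.

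Finally, $\Psi_0(\Gamma_0)$ is null in $\mathbb R^{D-n}$, because $\Psi_0$ is locally Lipschitz. Almost no point of $U$ therefore shares its output with a point of $\Gamma_0$. Countably many such balls cover the open set in question. ∎

**Lemma A.2.** *For all $n\ge2$, $m\ge1$ and $T>0$, there is a nonempty open set of transparent networks in which all units are active at time $0$ and every unit switches at least twice.*

*Proof.* Choose $0<\varphi_1<\dots<\varphi_n<\pi$ and put
$$\bar x_i(t)=1-(1+\epsilon)\cos(\pi t/T-\varphi_i).$$
The vectors $v=(\cos\varphi_i)_i$ and $w=(\sin\varphi_i)_i$ are linearly independent. Choose $A$ with $Av=\pi w/T$ and $Aw=-\pi v/T$, and put $b=-A\mathbf 1$. Then $\dot{\bar x}=A\bar x+b$.

Equation (1) can be written as $\dot x=Ax+b+W\sigma(-x)$. Each $\bar x_i$ is negative for a time $O(\sqrt\epsilon)$, and has minimum $-\epsilon$. By Grönwall's inequality, the solution with $x_0=\bar x(0)$ satisfies $x=\bar x+O(\epsilon^{3/2})$ uniformly.

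For small $\epsilon$, each $x_i$ is thus positive at $0$ and $T$, and negative at $\varphi_iT/\pi$. Moreover $\max(x_1,x_2)>0$ throughout. These strict inequalities persist under small changes of $\theta$. ∎
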